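# Rényi Pufferfish Privacy without Shift Reduction: The General Wasserstein Mechanism via Lipschitz Test Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The General Wasserstein Mechanism of Pierquin, Bellet, Tommasi and Boussard achieves Rényi Pufferfish privacy by calibrating arbitrary additive noise to an $\infty$-Wasserstein distance. Its original analysis invokes a shift reduction lemma. A shorter known route combines an optimal coupling with convexity and semicontinuity properties of Rényi divergences. We give a proof that needs none of these tools. Testing the output against a Lipschitz function yields one pointwise inequality, and integrating it against arbitrary couplings proves the theorem for every noise distribution, every norm and every order $\alpha\in(1,\infty]$. The method also covers the two relaxed mechanisms of the same paper. Finally, we show that its amplification by iteration theorem needs an additional hypothesis, and we prove a corrected privacy bound.

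## 1. Introduction

Differential privacy compares the behavior of an algorithm on two fixed datasets. When records are correlated, or when the sensitive information is not a single record, it is natural to compare two distributions over datasets instead. Pufferfish privacy (Kifer & Machanavajjhala, 2014) does so by conditioning an adversary's prior on competing secrets. Song et al. (2017) showed that Laplace noise protects such secrets when it is scaled to an $\infty$-Wasserstein distance. Pierquin et al. (2024) extended this to Rényi divergences and arbitrary noise. Their main theorem, the General Wasserstein Mechanism (GWM, their Theorem 3.3), is the subject of this paper.

Their proof delegates the work to the shift reduction lemma of Feldman et al. (2018), which rests on post-processing and a composition rule for Rényi divergences. The simplest alternative we know writes both output distributions as mixtures over one coupling and applies joint convexity. Altschuler & Chewi (2023, Theorem 3.7) state this *convexity principle* for general Markov kernels. Related arguments appear for finite domains (Kawamoto & Murakami, 2019), for one-dimensional projections (Zhang & Vorobeychik, 2025, Lemma 4.1), and for Laplace and Gaussian noise on the line (Ding et al., 2026).

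Convexity alone does not give the GWM in full, however. The distance $W_\infty$ is an infimum over couplings, and a nearly optimal coupling uses shifts slightly longer than those on which the noise is controlled. The privacy cost of such shifts can be unbounded (Proposition 3.2). The usual remedy is an optimal coupling, whose existence is a compactness theorem (Givens & Shortt, 1984). Moreover, the theorem controls the noise only on an open ball of shifts, and reaching its boundary takes lower semicontinuity of the divergence (van Erven & Harremoës, 2014).

Our contributions are as follows:

- We prove the GWM in three short steps, without shift reduction, joint convexity, semicontinuity or an optimal coupling. The only lemma is Hölder's inequality and its converse for Lipschitz functions, which we also prove.
- We derive the approximate and distribution aware mechanisms of Pierquin et al. in the same way. For the first, we remove a $\log\frac1{1-\delta}$ penalty.
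- We give a counterexample to their privacy amplification by iteration theorem as stated, and we prove its privacy bound under either of two natural hypotheses.

The dual viewpoint is not ours. Rényi bounds are dual to the Harnack inequalities of Wang (1997), and averaging such inequalities over a coupling is standard in that literature (see Altschuler & Chewi, 2023, Section 6.2 and Appendix B). Lipschitz test functions for Rényi divergences are used by Birrell et al. (2020) and Baudoin & Eldredge (2020). What we add is the observation that the Lipschitz property extends the Harnack inequality to *all* shifts, with an additive error whose optimal transport cost is zero. This one step replaces both compactness and semicontinuity.

Proofs are given in the appendix. Appendices A and B.1 contain the entire proof of the GWM.

## 2. Rényi Pufferfish Privacy and Test Functions

Fix a norm $\|\cdot\|$ on $\mathbb R^d$. For $\alpha\in(1,\infty]$, let $\beta\in[1,\infty)$ satisfy $1/\alpha+1/\beta=1$. The Rényi divergence is
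$$D_\alpha(P,Q)=\beta\log\Big\|\frac{dP}{dQ}\Big\|_{L^\alpha(Q)}$$
if $P\ll Q$, and $+\infty$ otherwise.

A Pufferfish framework consists of a set of secrets $\mathcal S$, a set of pairs $\mathcal Q\subseteq\mathcal S^2$, and a set $\Theta$ of priors on the dataset $X$. We call $(s_i,s_j,\theta)$ *admissible* if $(s_i,s_j)\in\mathcal Q$, $\theta\in\Theta$, and both secrets have positive probability under $\theta$.

**Definition 2.1** (RPP and PP; Pierquin et al., 2024; Kifer & Machanavajjhala, 2014). Write $P_i=P(\mathcal M(X)\mid s_i,\theta)$. The mechanism $\mathcal M$ is *$(\alpha,\varepsilon)$-RPP* if $D_\alpha(P_i,P_j)\le\varepsilon$ for every admissible triple. It is *$(\varepsilon,\delta)$-PP* if $P_i(B)\le e^\varepsilon P_j(B)+\delta$ for every admissible triple and every measurable set $B$. The case $\delta=0$, called $\varepsilon$-PP, is the same as $(\infty,\varepsilon)$-RPP.

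Let $\mathcal G$ be the set of bounded, nonnegative, 1-Lipschitz functions on $\mathbb R^d$. By classical $L^p$ duality, these functions determine the divergence.

**Lemma 2.2** (Hölder duality). *Let $P,Q$ be distributions on $\mathbb R^d$ and $0\le\varepsilon<\infty$. Then $D_\alpha(P,Q)\le\varepsilon$ if and only if*
$$\int g\,dP\le e^{\varepsilon/\beta}\,\|g\|_{L^\beta(Q)}\qquad\text{for all }g\in\mathcal G .$$

## 3. A Direct Analysis of the General Additive Mechanism

We begin with the quantities that calibrate the noise. Writing $\Gamma(\mu,\nu)$ for the set of couplings of $\mu$ and $\nu$, let
$$W_\infty(\mu,\nu)=\inf_{\pi\in\Gamma(\mu,\nu)}\ \sup_{(x,y)\in\operatorname{supp}\pi}\|x-y\|.$$
For $N\sim\zeta$, let $\zeta_x$ be the law of $x+N$, and set
$$R_\alpha(\zeta,z)=\sup_{\|x\|<z}D_\alpha(\zeta_x,\zeta),\qquad R_\alpha(\zeta,0)=0 .$$
The open ball gives a constant no larger than the closed ball, so our bounds hold under both conventions.

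Given a query $f$ with values in $\mathbb R^d$, let $\mathcal A$ be the set of pairs
$$\big(P(f(X)\mid s_i,\theta),\ P(f(X)\mid s_j,\theta)\big)$$
arising from admissible triples. In Sections 3 and 4, the mechanism is $\mathcal M(X)=f(X)+N$, with $N\sim\zeta$ independent of the data and the secrets.

**Theorem 3.1** (GWM; Pierquin et al., 2024, Theorem 3.3). *Let $\mu,\nu,\zeta$ be any distributions on $\mathbb R^d$ and let $\alpha\in(1,\infty]$. If $W_\infty(\mu,\nu)\le z$, then*
$$D_\alpha(\mu*\zeta,\nu*\zeta)\le R_\alpha(\zeta,z).\tag{1}$$
*Consequently, with $\Delta_G=\sup_{(\mu,\nu)\in\mathcal A}W_\infty(\mu,\nu)$, the mechanism $\mathcal M$ is $(\alpha,R_\alpha(\zeta,\Delta_G))$-RPP for every $\alpha\in(1,\infty)$, and it is $R_\infty(\zeta,\Delta_G)$-PP.*

The proof rests on the following inequality, valid for every $g\in\mathcal G$ and all $x,y\in\mathbb R^d$:
$$\mathbb E\,g(x+N)\ \le\ e^{R_\alpha(\zeta,z)/\beta}\,\big(\mathbb E\,g(y+N)^\beta\big)^{1/\beta}+\big(\|x-y\|-z\big)_+ .$$
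For $\|x-y\|<z$ this is Hölder's inequality. It extends to all $x$ because the left side is 1-Lipschitz. After integration against a coupling, the last term can be made arbitrarily small by the definition of $W_\infty$.

Table 1 compares this argument with the convexity route. A reader who grants the three results in the middle column can finish that route just as quickly. The saving is that the present proof is complete without them.

| Task | Convexity route | This paper |
|---|---|---|
| Pass from points to distributions | Joint (quasi-)convexity for continuous mixtures | Jensen's inequality for $t\mapsto t^\beta$ |
| Handle the infimum in $W_\infty$ | Optimal coupling, via Prokhorov's theorem | The term $(\lVert x-y\rVert-z)_+$ |
| Handle shifts of length exactly $z$ | Lower semicontinuity of $D_\alpha$ | The same term |

*Table 1. Ingredients of the two proofs of Theorem 3.1. The right column works with the test functions of Lemma 2.2.*

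One might try to shorten the convexity route by taking a nearly optimal coupling, proving the bound $R_\alpha(\zeta,z+\eta)$, and letting $\eta\to0$. This does not prove the theorem, even for noise with a density.

**Proposition 3.2** (The privacy cost can jump). *There is a positive probability density $\zeta$ on $\mathbb R$ such that $R_2(\zeta,1)<\infty$ and $R_2(\zeta,z)=\infty$ for every $z>1$.*

Our proof is unaffected, because the excess length of a shift is charged to the test function and never enters $R_\alpha$.

## 4. Relaxations of the $W_\infty$ Constraint

Pierquin et al. give two variants of the GWM that are less sensitive to rare large displacements, each with its own shift reduction lemma. Neither lemma is needed.

### 4.1. Discarding Mass $\delta$

Two distributions are *$(z,\delta)$-near* if some coupling gives mass at least $1-\delta$ to $\{\|x-y\|\le z\}$. A mechanism is *$(\alpha,\varepsilon,\delta)$-approximate RPP* if, for every admissible triple, the two output laws are within $\varepsilon$ for $D_\alpha$, in both directions, after each is conditioned on an event of probability at least $1-\delta$. As in the proof of Pierquin et al., these events may involve auxiliary randomness.

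**Theorem 4.1** (Approximate mechanism). *Let $\delta\in(0,1)$, and suppose that every pair in $\mathcal A$ is $(z,\delta)$-near. Then $\mathcal M$ is $(\alpha,R_\alpha(\zeta,z),\delta)$-approximate RPP for every $\alpha\in(1,\infty)$, and it is $(R_\infty(\zeta,z),\delta)$-PP.*

Theorem 4.3 of Pierquin et al. has the additional terms $\frac{\alpha}{\alpha-1}\log\frac1{1-\delta}$ and $\log\frac1{1-\delta}$, respectively. Without them, the Laplace case matches the guarantee of Chen & Ohrimenko (2023). This closes the gap noted in Remark 4.4 of Pierquin et al.

### 4.2. Averaging the Transport Cost

Keeping a separate constant for each shift, and replacing Jensen's inequality by Hölder's, gives the second variant. For $\gamma\in(1,\infty)$, let
$$\varepsilon_\gamma=\sup_{(\mu,\nu)\in\mathcal A}\ \inf_{\pi\in\Gamma(\mu,\nu)}\ \frac1{\gamma-1}\log\int e^{(\gamma-1)D_\gamma(\zeta_x,\zeta_y)}\,d\pi(x,y).$$

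**Theorem 4.2** (Distribution aware mechanism; Pierquin et al., 2024, Theorem 4.5). *For all $\alpha\in(1,\infty)$ and $q\ge1$, the mechanism $\mathcal M$ is $(\alpha,\varepsilon_{q(\alpha-1)+1})$-RPP. It is also $(\lim_{\gamma\to\infty}\varepsilon_\gamma)$-PP.*

This result also follows from Theorem 3.7 of Altschuler & Chewi (2023). Pierquin et al. write the cost with $x$ and $y$ exchanged, which gives the same value when the noise or the set of secret pairs is symmetric. Otherwise, point masses show that the order above is the right one.

## 5. Amplification by Iteration

Consider the contractive noisy iterations
$$W_t=\psi_t(W_{t-1},X_t)+N_t,\qquad W_t'=\psi_t(W'_{t-1},X'_t)+N_t,\qquad W_0'=W_0,$$
in $\mathbb R^d$, for $1\le t\le T$. Each $\psi_t$ is measurable and 1-Lipschitz in its first argument. The variables $W_0$ and $N_t\sim\zeta_t$ are independent of each other and of the datasets $X,X'$. Divergences and distances between random variables refer to their laws.

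Let $s_t,a_t\ge0$, and assume that $z_t=\sum_{k\le t}(s_k-a_k)$ is nonnegative for all $t$. We treat only the case $z_T=0$, in which the conclusion is a privacy guarantee and not a bound on a shifted divergence. Theorem 5.2 of Pierquin et al. then asserts that
$$\sup_w W_\infty\big(\psi_t(w,X_t),\psi_t(w,X_t')\big)\le s_t\quad\text{for all }t\tag{2}$$
(stated there with equality) implies
$$D_\alpha(W_T,W_T')\le\sum_{t=1}^TR_\alpha(\zeta_t,a_t).\tag{3}$$
Condition (2) sees only the marginal law of each record, while a secret can be carried by the correlation between records.

**Proposition 5.1** (Marginals are not enough). *There is an instance with $T=2$ and $\alpha=2$ in which (2) holds with equality, the right side of (3) equals $2$, and the left side is infinite.*

The original argument applies post-processing to $\psi_t(\cdot,X_t')$, a step that is justified when $X'_t$ is independent of the current state. Either hypothesis below restores the bound.

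**Theorem 5.2** (Corrected amplification by iteration). *Inequality (3) holds for all $\alpha\in(1,\infty]$ in each of the following cases.*

*(a) Each of the datasets $X$ and $X'$ has independent entries, and (2) holds.*

*(b) The two datasets can be coupled so that, almost surely, $\|\psi_t(w,X_t)-\psi_t(w,X_t')\|\le s_t$ for all $w$ and $t$.*

Case (b) allows correlated records, provided that one coupling serves all the steps. The proof iterates that of Theorem 3.1 backwards in time, with the shift schedule of Feldman et al. (2018).

## 6. Conclusion

The General Wasserstein Mechanism follows from Hölder duality and the fact that averaging over noise preserves Lipschitz constants. The same test functions handle its two relaxations and a corrected form of amplification by iteration. A natural next step is to identify the correlated priors that admit the joint couplings of Theorem 5.2(b) with small shifts.

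## Impact Statement

Short proofs make privacy guarantees easier to audit. Proposition 5.1 also has a practical consequence: guarantees for iterative algorithms on correlated data should not be computed from the marginal laws of the records alone.

---

In the appendices, $\|Y\|_\beta=(\mathbb E|Y|^\beta)^{1/\beta}$ for a real random variable $Y$.

## A. Test Functions (Section 2)

### A.1. Proof of Lemma 2.2

**Lemma 2.2** (restated). *With $C=e^{\varepsilon/\beta}$, we have $D_\alpha(P,Q)\le\varepsilon$ if and only if $\int g\,dP\le C\|g\|_{L^\beta(Q)}$ for all $g\in\mathcal G$.*

*Proof.* The bound $D_\alpha(P,Q)\le\varepsilon$ says that $r=dP/dQ$ exists and $\|r\|_{L^\alpha(Q)}\le C$. The forward implication is therefore Hölder's inequality.

Conversely, the inequality extends by scaling to all bounded Lipschitz $g\ge0$. By density in $L^\beta(P+Q)$, it then extends to all bounded Borel $g\ge0$. Indicators give $P(B)\le C\,Q(B)^{1/\beta}$, which shows that $r$ exists and settles the case $\alpha=\infty$. For $\alpha<\infty$, take $g=r_n^{\alpha-1}$ with $r_n=\min(r,n)$:
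$$\int r_n^\alpha\,dQ\le\int g\,dP\le C\Big(\int r_n^\alpha\,dQ\Big)^{1/\beta}.$$
Hence $\|r_n\|_{L^\alpha(Q)}\le C$, and we let $n\to\infty$. ∎

## B. The General Additive Mechanism (Section 3)

### B.1. Proof of Theorem 3.1

**Theorem 3.1** (restated). *If $W_\infty(\mu,\nu)\le z$, then $D_\alpha(\mu*\zeta,\nu*\zeta)\le R_\alpha(\zeta,z)$. Hence $\mathcal M$ is $(\alpha,R_\alpha(\zeta,\Delta_G))$-RPP for all $\alpha\in(1,\infty]$.*

*Proof.* We may assume that $C=e^{R_\alpha(\zeta,z)/\beta}$ is finite. Fix $g\in\mathcal G$ and put
$$u(x)=\mathbb E\,g(x+N),\qquad v(y)=\|g(y+N)\|_\beta .$$

*Step 1: short shifts.* If $\|x-y\|<z$ or $x=y$, then $D_\alpha(\zeta_x,\zeta_y)=D_\alpha(\zeta_{x-y},\zeta)\le R_\alpha(\zeta,z)$. Hölder's inequality gives $u(x)\le Cv(y)$.

*Step 2: all shifts.* For fixed $y$, an arbitrary $x$ lies at distance $(\|x-y\|-z)_+$ from the set of points covered by Step 1. The function $u$ is 1-Lipschitz because $g$ is. Therefore
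$$u(x)\le Cv(y)+(\|x-y\|-z)_+\qquad\text{for all }x,y.$$

*Step 3: integration.* Integrate against any $\pi\in\Gamma(\mu,\nu)$. Since $\int v\,d\nu\le(\int v^\beta d\nu)^{1/\beta}=\|g\|_{L^\beta(\nu*\zeta)}$, we obtain
$$\int g\,d(\mu*\zeta)\le C\|g\|_{L^\beta(\nu*\zeta)}+\int(\|x-y\|-z)_+\,d\pi .$$
The last term has infimum $0$ over $\pi$, because $W_\infty(\mu,\nu)\le z$. Lemma 2.2 now gives (1).

For an admissible triple, the two laws of $\mathcal M(X)$ are $\mu*\zeta$ and $\nu*\zeta$ with $(\mu,\nu)\in\mathcal A$. Taking $z=\Delta_G$ gives the privacy guarantees. ∎

### B.2. Proof of Proposition 3.2

Let $\zeta(y)=c\,e^{-|y|}b(y)$, where $c$ is a normalizing constant and
$$b(y)=\begin{cases}|y|^{-1/3}&\text{if }-1<y<0,\\ (y-1)^{1/2}&\text{if }1<y<2,\\ 1&\text{otherwise.}\end{cases}$$
Then
$$I(x):=e^{D_2(\zeta_x,\zeta)}=c\int e^{|y|-2|y-x|}\,\frac{b(y-x)^2}{b(y)}\,dy .$$

Suppose that $|x|\le1$. The inequality $b(y-x)>1$ forces $y<1$, while $b(y)<1$ forces $y>1$. So the fraction is at most $b(y-x)^2+1/b(y)$. The exponential is at most $e^{2-|y|}$. Hence $I(x)\le ce^2(5+4)$, and $R_2(\zeta,1)<\infty$.

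Now let $x=1+\eta$ with $0<\eta<1$. For $1<y<1+\eta$, the fraction is at least $\eta^{-2/3}\eta^{-1/2}$ and the exponential is at least $e^{-1}$. Thus $I(1+\eta)\ge ce^{-1}\eta^{-1/6}$, which is unbounded as $\eta\to0$. ∎

## C. Relaxed Mechanisms (Section 4)

### C.1. Proof of Theorem 4.1

Let $(\mu,\nu)\in\mathcal A$. Choose a coupling that gives mass $m\ge1-\delta$ to the closed set $\{\|x-y\|\le z\}$. Let $\mu_0,\nu_0$ be its marginals after conditioning on this set. Then
$$W_\infty(\mu_0,\nu_0)\le z,\qquad m\mu_0\le\mu,\qquad m\nu_0\le\nu .$$
By (1), the laws $\mu_0*\zeta$ and $\nu_0*\zeta$ are within $R_\alpha(\zeta,z)$ in both directions.

Let $U$ be uniform on $[0,1]$ and independent of everything else. Under the first secret, the event $\{U\le m\frac{d\mu_0}{d\mu}(f(X))\}$ has probability $m$, and given this event $\mathcal M(X)\sim\mu_0*\zeta$. The same construction works for $\nu_0$ under the second secret. This proves approximate RPP.

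Finally, suppose that $\varepsilon=R_\infty(\zeta,z)$ is finite. For every Borel set $B$,
$$(\mu*\zeta)(B)\le m(\mu_0*\zeta)(B)+\delta\le e^\varepsilon m(\nu_0*\zeta)(B)+\delta\le e^\varepsilon(\nu*\zeta)(B)+\delta.\qquad∎$$

### C.2. Proof of Theorem 4.2

Fix $\gamma\in(1,\infty)$, and in this proof let $\beta$ be conjugate to $\gamma$. For $g\in\mathcal G$, define $u,v$ as in Appendix B.1, and put $c(x,y)=e^{D_\gamma(\zeta_x,\zeta_y)/\beta}$. Since $u$ and $v$ are continuous for each $g$, Lemma 2.2 shows that the sublevel sets of $c$ are closed. In particular, $c$ is measurable.

Let $(\mu,\nu)\in\mathcal A$, and let $\pi\in\Gamma(\mu,\nu)$ satisfy $\int c^\gamma d\pi<\infty$; other couplings give a trivial bound. Then $u(x)\le c(x,y)v(y)$ holds $\pi$-almost everywhere, and Hölder's inequality yields
$$\int g\,d(\mu*\zeta)\le\|c\|_{L^\gamma(\pi)}\,\|g\|_{L^\beta(\nu*\zeta)} .$$
By Lemma 2.2,
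$$D_\gamma(\mu*\zeta,\nu*\zeta)\le\beta\log\|c\|_{L^\gamma(\pi)}=\frac1{\gamma-1}\log\int e^{(\gamma-1)D_\gamma(\zeta_x,\zeta_y)}d\pi .$$
Hence $\mathcal M$ is $(\gamma,\varepsilon_\gamma)$-RPP.

For $P\ll Q$ we have $D_\gamma(P,Q)=\log\|dP/dQ\|_{L^{\gamma-1}(P)}$. By monotonicity of power means, this increases to $D_\infty(P,Q)$ as $\gamma\to\infty$, and $\varepsilon_\gamma$ is nondecreasing as well. The two claims follow by taking $\gamma=q(\alpha-1)+1\ge\alpha$ and by letting $\gamma\to\infty$. ∎

## D. Amplification by Iteration (Section 5)

### D.1. Proof of Proposition 5.1

Take $d=1$, $W_0=0$, $\psi_t(w,x)=w+x$ and $\zeta_t=\mathcal N(0,1)$. With $Z\sim\mathcal N(0,1)$, let
$$X=(Z,Z),\qquad X'=(1+Z,\,1-Z).$$
Each $X_t$ has law $\mathcal N(0,1)$ and each $X'_t$ has law $\mathcal N(1,1)$. So (2) holds with equality for $s_t=1$. Choose $a_t=1$. Then $z_t=0$ and $R_2(\zeta_t,1)=1$, so the right side of (3) is $2$.

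However, the final states have laws $\mathcal N(0,6)$ and $\mathcal N(2,2)$. Their divergence of order $2$ is infinite, since
$$\int\exp\Big(-\frac{y^2}{6}+\frac{(y-2)^2}{4}\Big)dy=\infty.\qquad∎$$

### D.2. Proof of Theorem 5.2

We may assume that each $c_t=e^{R_\alpha(\zeta_t,a_t)/\beta}$ is finite. Put $C_t=\prod_{k>t}c_k$ and fix $g\in\mathcal G$.

*Case (a).* Starting from $u_T=v_T=g$, define
$$\begin{aligned}\bar u_t(x)&=\mathbb E\,u_t(x+N_t), & u_{t-1}(x)&=\mathbb E\,\bar u_t(\psi_t(x,X_t)),\\ \bar v_t(y)&=\|v_t(y+N_t)\|_\beta, & v_{t-1}(y)&=\|\bar v_t(\psi_t(y,X_t'))\|_\beta .\end{aligned}$$
All $u_t$ and $\bar u_t$ belong to $\mathcal G$. We show by backward induction that
$$u_t(x)\le C_t\,v_t(y)\qquad\text{whenever }\|x-y\|\le z_t.\tag{4}$$
This is clear for $t=T$, since $z_T=0$. Assume it for some $t\ge1$.

Suppose that $\|w-y\|\le z_t$, and that $\|x-w\|<a_t$ or $x=w$. Hölder's inequality and (4) give
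$$\bar u_t(x)\le c_t\|u_t(w+N_t)\|_\beta\le C_{t-1}\bar v_t(y).$$
As $w$ varies, these points $x$ are dense in the closed ball around $y$ of radius $z_t+a_t=z_{t-1}+s_t$. Since $\bar u_t$ is 1-Lipschitz,
$$\bar u_t(x)\le C_{t-1}\bar v_t(y)+(\|x-y\|-z_{t-1}-s_t)_+\qquad\text{for all }x,y.\tag{5}$$

Now let $\|x-y\|\le z_{t-1}$. Contractivity, (2) and the triangle inequality for $W_\infty$ give
$$W_\infty\big(\psi_t(x,X_t),\psi_t(y,X'_t)\big)\le z_{t-1}+s_t .$$
Integrating (5) against couplings of these two laws, as in Step 3 of Appendix B.1, proves (4) for $t-1$.

At $t=0$ we get $u_0\le C_0v_0$. The entries of each dataset are independent, so
$$\mathbb E\,g(W_T)=\mathbb E\,u_0(W_0)\le C_0\|v_0(W_0)\|_\beta=C_0\|g(W_T')\|_\beta .\tag{6}$$
Lemma 2.2 gives (3).

*Case (b).* Draw the coupled pair $(X,X')$ independently of $W_0$ and of the noise, and condition on it. The datasets become deterministic and satisfy (a), so (6) holds conditionally. Taking expectations and applying Jensen's inequality gives $\mathbb E\,g(W_T)\le C_0\|g(W_T')\|_\beta$. Lemma 2.2 again gives (3). ∎
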